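# Accurate Computation of Studentized and Multi-Group Survival Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening a genome for variants associated with survival requires very small $p$-values to be computed with small relative error. Vandin, Papoutsaki, Raphael and Upfal gave a fully polynomial time approximation scheme (FPTAS) for the permutational $p$-value of the unnormalized two-sample log-rank statistic, which is linear in the group labels. The statistic used in practice is not linear: it is normalized by the Mantel–Haenszel variance, which changes with every permutation, and it often compares more than two groups. We give a deterministic FPTAS for the permutational $p$-value of this studentized statistic, for any fixed number of groups and strata, with arbitrary censoring and ties. The estimate is always conservative, and the result contains the existence of the earlier FPTAS as a special case. The main step is to show that the smallest one-sided $p$-value, over a continuum of quadratic tests, needs only a polynomial Bonferroni correction. When the number of groups is unbounded, approximation within any factor is NP-hard.

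## Introduction

A cancer sequencing study may test thousands of genes for an effect on survival, and most of them are mutated in only a few patients. In this regime the asymptotic distribution of the log-rank statistic [1, 2] is unreliable, and the relevant $p$-values are too small for plain Monte Carlo. Vandin et al. [3] addressed this with their algorithm ExaLT. For two groups, with $n_1$ of the $n$ patients in the first, ExaLT overestimates the permutational $p$-value by a factor of at most $1+\varepsilon$, in time $O(\varepsilon^{-1}n^2n_1^2\log n)$.

That guarantee has two restrictions. First, it concerns the unnormalized statistic, whose permutation test can lose its level when the groups have different follow-up [4]. The classical remedy is to *studentize*, that is, to recompute the variance estimate for every permutation. The two-sample test is then still exact under equal censoring, and under regularity conditions it is also asymptotically valid under unequal censoring [5, 6]. The studentized statistic is also the one that `survdiff` in R reports.

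Second, ExaLT handles two groups and one stratum. A SNP has three genotypes, and analyses are commonly stratified by stage or subtype. The need for both of these extensions is noted in [3].

Three difficulties arise. The partial statistics become vectors, so there is no monotone distribution function to sparsify. Rounding them gives no relative error guarantee, because much of the tail may lie extremely close to the threshold. Finally, the variance is a quadratic function of the labels, of unbounded rank, so the problem is not one about a few sums of individual scores.

We introduce an algorithm, SELT (Studentized Exact Log-rank Test), that overcomes these difficulties. To our knowledge it is the first approximation scheme with a relative error guarantee, deterministic or randomized, for the studentized test, even with two groups.

## Materials and Methods

### Background: The $K$-Sample Log-Rank Test

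There are $n$ patients, divided into strata, and $K\ge2$ groups. A *labeling* is a vector $x\in[K]^n$. Let $\Omega$ be the set of labelings that have the observed group sizes in every stratum. All probabilities refer to the uniform distribution on $\Omega$.

Let $\tau$ range over the distinct death times of each stratum. In that stratum, $R_\tau$ patients are at risk at time $\tau$ and $O_\tau$ of them die. The vectors $\mathbf r_\tau(x),\mathbf o_\tau(x)\in\mathbb Z^K$ split these numbers by group. Given rational weights $w_\tau$ that do not depend on $x$, the log-rank vector is

$$V(x)=\sum_\tau w_\tau\Big(\mathbf o_\tau-\frac{O_\tau}{R_\tau}\,\mathbf r_\tau\Big)=\sum_{i=1}^n\alpha_i\,\mathbf e_{x_i}.$$

Here $\mathbf e_g$ is the $g$th unit vector. The scores $\alpha_i$ do not depend on $x$, and they sum to zero in each stratum.

Times with $w_\tau=0$ or $O_\tau=R_\tau$ contribute nothing, and we discard them. Let $W=\max|w_\tau|/\min|w_\tau|$ over the remaining times. The ordinary log-rank test has $W=1$, and Gehan's test has $W\le n$.

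### Permutational Variance

Let $\bar\Sigma$ be the covariance matrix of $V$. A stratum $\sigma$ with $|\sigma|\geq2$ and vector of group sizes $\mathbf n_\sigma$ contributes

$$\frac{\sum_{i\in\sigma}\alpha_i^2}{|\sigma|-1}\Big(\operatorname{diag}(\mathbf n_\sigma)-\frac{\mathbf n_\sigma\mathbf n_\sigma^\top}{|\sigma|}\Big)$$

to $\bar\Sigma$. The corresponding statistic is $T_p(x)=V(x)^\top\bar\Sigma^{+}V(x)$, where $+$ denotes the pseudoinverse. For two groups and one stratum, $T_p$ is a constant multiple of $V_1^2$. This is the test treated in [3].

### Mantel–Haenszel Variance

The Mantel–Haenszel covariance estimate depends on the labeling:

$$\Sigma(x)=\sum_\tau\kappa_\tau\big(R_\tau\operatorname{diag}(\mathbf r_\tau)-\mathbf r_\tau\mathbf r_\tau^\top\big),\qquad \kappa_\tau=w_\tau^2\,\frac{O_\tau(R_\tau-O_\tau)}{R_\tau^2(R_\tau-1)}.$$

The studentized statistic is $T_h(x)=V(x)^\top\Sigma(x)^{+}V(x)$.

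### Estimation of $p$-values

The problem solved by ExaLT is a version of counting knapsack solutions. For knapsack, Dyer [7] gave a randomized scheme based on dynamic programming, and deterministic schemes followed [8, 9]. The fastest deterministic scheme we know of takes time $\tilde O(n^{2.4}\varepsilon^{-1.4})$ [10], and randomized schemes now run in nearly linear time [11, 12]. These results concern one linear inequality or, in [7, 8], a fixed number of simultaneous packing constraints. For quadratic inequalities, De, Diakonikolas and Servedio [13] obtain additive error, which does not suffice for small $p$-values.

In statistics, there are saddlepoint approximations for $K$-sample permutation tests [14] and multilevel Monte Carlo methods for two-sample tests [15]. These do not provide a worst-case relative error bound in polynomial time. Abraham [16] gives fast exact algorithms for contingency tables, with an exponent that grows with the number of categories, together with certified bounds for larger tables. Survival data can have $n$ categories.

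### SELT

Like ExaLT, our algorithm scans the patients in order and keeps one table for each vector of group counts. A table is now a weighted set of points in a space of fixed dimension, and each point records partial values of both $V$ and $\Sigma$.

After each step we replace the table by a small reweighted subset. The replacement approximately preserves the weight of every set of partial values that some continuation could carry into the rejection region. Points are never moved, so labelings arbitrarily close to the threshold cause no difficulty.

The subset is chosen by sensitivity sampling [17], derandomized with a pessimistic estimator [18]. Its size is governed by a quantity called the *total sensitivity*. For a general dynamic program this quantity is superpolynomial even in two dimensions, because the convex hull of the path sums can have superpolynomially many vertices [19, 20].

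Our main technical result is a polynomial bound for the studentized statistic. Labelings that can be made noticeably more extreme by changing a few labels are handled by a charging argument in the style of Dyer [7]. For the other labelings, we use the strict convexity of the variance term. It allows a coarse version of the labeling to be reconstructed, one patient at a time, from $O(\log n)$ bits. We then recurse on the choices that remain.

## Results

### Accuracy and Running Time

Fix $K$, and let $L\ge n$ be the bit length of the input. Given a rational threshold $z$ and $0<\varepsilon\le1$, SELT deterministically returns a number $\tilde p$ with

$$\Pr(T\ge z)\ \le\ \tilde p\ \le\ (1+\varepsilon)\Pr(T\ge z).$$

Theorem 1 of the Supplementary Information gives the following running times. They hold for all censoring patterns and ties, however small the $p$-value is.

| Statistic | Number of strata | Running time |
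|---|---|---|
| $T_h$ (studentized) | fixed | $\mathrm{poly}(L,W,1/\varepsilon)$ |
| $T_p$ | arbitrary | $\mathrm{poly}(L,1/\varepsilon)$ |
| $T_h$ (studentized) | arbitrary | $n^{O(\log n)}\,\mathrm{poly}(L,1/\varepsilon)$ |

The problem of [3] is the second row with two groups and one stratum.

### The Number of Groups

The restriction to fixed $K$ is necessary. If $K$ is part of the input, it is NP-hard to decide whether $\Pr(T\ge z)>0$, for either statistic (Theorem 2).

## Discussion

Rigorous approximation of permutational log-rank $p$-values does not require a linear statistic. It remains possible after studentization, with several groups, and with stratification. Since $\tilde p$ never underestimates, it is a valid $p$-value whenever the exact one is.

The result is theoretical. The exponents are large, and we have not implemented the algorithm. For the unnormalized two-sample test, ExaLT is much faster.

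Two questions remain open. One is whether the exponents can be made small enough for practical use. The other is whether the third row of the table can be made polynomial.

---

# Supplementary Information

## Background

### Model

A *design* is a partition of $[n]$ into strata, together with prescribed label counts in each stratum. We write $\Omega$ for its set of labelings, $\sigma(i)$ for the stratum of patient $i$, and $G_\sigma$ for the set of labels with positive count in $\sigma$.

We are given scores $a_{ig}\in\mathbb R^d$ and coefficients $\omega_1,\dots,\omega_n\ge0$. Let $\rho$ be the ratio of the largest to the smallest nonzero $\omega_j$, with $\rho=1$ if $\omega=0$. Put $N_j(x)=\sum_{i\le j}\mathbf e_{x_i}$ and

$$B(x)=\sum_{j=1}^n\omega_jN_j(x)N_j(x)^\top,\qquad S(x)=\Big(\sum_{i=1}^n a_{i,x_i},\ B(x)\Big).$$

The vector $S(x)$ lies in the Euclidean space $E=\mathbb R^d\times\mathrm{Sym}_K$, whose dimension we denote by $D$. Constants in $O(\cdot)$ may depend on $K$ and $d$.

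### Tail Sets and Depth

Let $\Gamma\subseteq E$ be the set of pairs $(u,M)$ with $M$ positive semidefinite. It is a convex cone with nonempty interior. An *admissible halfspace* is a set

$$H(\xi,b)=\{y\in E:\langle\xi,y\rangle\ge b\},\qquad \xi\in\Gamma,\ b\in\mathbb R.$$

A *tail set* is any union of admissible halfspaces.

For a nonzero finitely supported measure $\nu$ on $E$, define the depth of a point and the total sensitivity by

$$\operatorname{dep}_\nu(y)=\min\{\nu(H):H\ni y\text{ admissible}\},\qquad \mathfrak S(\nu)=\sum_{y\in\operatorname{supp}\nu}\frac{\nu(y)}{\operatorname{dep}_\nu(y)}\ \ge1.$$

This is Tukey depth with restricted directions. If $\nu$ is the law of $S$, the depth is the smallest one-sided $p$-value over all directions in $\Gamma$. By Markov's inequality, $\mathfrak S(\nu)$ is then a valid Bonferroni factor for that minimum.

**Lemma 1.** *Each of the events $T_p\ge z$ and $T_h\ge z$ has the form $S(x)\in A_0$, where the strata are intervals, $d\le K+K^2$, and $A_0$ is a tail set defined by a fixed first-order formula over the reals with rational parameters. For $T_p$ we have $\omega=0$. For $T_h$ we have $\rho\le n^2W^2$. All the data are rational and computable in polynomial time.*

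*Proof.* List the strata one after another, each in order of observed time. We use the identity

$$V^\top\Sigma^+V=\max_{\ell\in\mathbb R^K}\big(2\ell^\top V-\ell^\top\Sigma\,\ell\big),\tag{1}$$

which holds when $\Sigma$ is positive semidefinite and $V$ lies in its range.

Since $V$ has mean zero, it always lies in the range of $\bar\Sigma$. For $T_p$, take $a_{ig}=\alpha_i\mathbf e_g$ and $\omega=0$. By (1), the event is a union of admissible halfspaces, one for each $\ell$.

For $T_h$, note that

$$\ell^\top\Sigma(x)\ell=\sum_\tau\kappa_\tau\sum_{i<i'\text{ at risk at }\tau}(\ell_{x_i}-\ell_{x_{i'}})^2.\tag{2}$$

If this vanishes, then $\ell_{x_i}$ is constant on each risk set, and so $\ell^\top V(x)=0$. Hence (1) applies.

Each risk set is a final segment of its stratum. Thus $\mathbf r_\tau$ is a constant vector minus $N_{j(\tau)}$, for distinct indices $j(\tau)\ge0$. Set $\omega_{j(\tau)}=\kappa_\tau$ whenever $j(\tau)\ge1$, and set the other $\omega_j$ to zero.

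Then $\Sigma(x)+B(x)$ is affine in the vectors $N_j$. We can therefore choose the scores so that $\sum_ia_{i,x_i}=(V(x),\Sigma(x)+B(x))$, absorbing the constant term into the scores of patient 1. Take

$$A_0=\{((V,Z),B):\ \exists\ell\ \ 2\ell^\top V-\ell^\top Z\ell+\langle\ell\ell^\top,B\rangle\ge z\}.$$

This is a tail set because $\ell\ell^\top$ is positive semidefinite. The bound on $\rho$ follows from $w_\tau^2/n^2\le\kappa_\tau\le w_\tau^2$. ∎

## Algorithms

By Lemma 1 it suffices to approximate the following problem.

**Tail Counting Problem.** *Fix $K$, $d$ and a first-order formula over the reals. The input is a design whose strata are intervals, rational $a_{ig}$ and $\omega_j\ge0$, and rational parameters for which the formula defines a tail set $A_0$. Determine the number of $x\in\Omega$ with $S(x)\in A_0$.*

We use two standard results.

**Sign conditions** [21]. Every first-order formula over the reals is equivalent to a quantifier-free one. Moreover, $N\geq2$ real polynomials of bounded degree in a bounded number of variables realize $N^{O(1)}$ sign vectors. If the coefficients are rational, these vectors can be listed in polynomial time.

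**Cuttings** [22, 23]. Fix $k$. For any finite weighted set of hyperplanes in $\mathbb R^k$ and any $q\ge1$, the space can be covered by $O(q^k)$ cells with the following properties. Each cell is an intersection of at most $k+1$ closed halfspaces. The hyperplanes meeting the interior of any one cell carry at most a $1/q$ fraction of the total weight.

### The Approximation Scheme

**Exact computation.** Call $(t,r)$ a *state* if $r=N_t(x)$ for some $x\in\Omega$. Equivalently, the entries of the integer vector $r$ sum to $t$, and $r$ lies coordinatewise between the prescribed cumulative counts at the start and the end of the stratum of $t$. There are at most $(n+1)^K$ states. Labelings correspond exactly to paths through the states.

Let $\nu_{t,r}$ count the prefixes that reach $(t,r)$ according to their partial value of $S$. Then $\nu_{0,0}$ is a unit mass at the origin, and

$$\nu_{t,r}(A)=\sum_{g:\ (t-1,\,r-\mathbf e_g)\text{ a state}}\nu_{t-1,\,r-\mathbf e_g}\big(A-(a_{tg},\,\omega_trr^\top)\big).\tag{3}$$

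The answer is the measure of $A_0$ at the unique state with $t=n$. The supports can be exponentially large. Write

$$\mathfrak S^*=\max_{t,r}\mathfrak S(\nu_{t,r}).$$

**The sets to be preserved.** Let $\mathcal A$ consist of:

- the translates of $A_0$;
- the admissible halfspaces;
- the sets $U(\Delta)=\bigcup\{H(\xi,b):(\xi,b)\in\Delta,\ \xi\in\Gamma\}$, where $\Delta$ is an intersection of at most $D+2$ open halfspaces of $E\times\mathbb R$.

Every member of $\mathcal A$ is a tail set. The family is closed under translation, since translation by $y$ acts on parameters by the invertible linear map $(\xi,b)\mapsto(\xi,b+\langle\xi,y\rangle)$.

Each of the three kinds is described by a fixed formula with boundedly many parameters. Eliminate its quantifiers and substitute the points of a finite rational set $P$. The result on sign conditions then shows that the traces $A\cap P$, for $A\in\mathcal A$, number $(2|P|)^{O(1)}$ and can be listed in polynomial time.

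**Compressing a measure.** The next lemma is a deterministic form of sensitivity sampling [17, 18].

**Lemma 2.** *Let $\mu$ have rational weights and finite rational support $P$, and let $0<\beta\le1/4$ be rational. We can compute a measure $\mu'$ on $O(\mathfrak S(\mu)\beta^{-2}\log(2|P|))$ points of $P$ such that*

$$\mu(A)\le\mu'(A)\le e^{6\beta}\mu(A)\qquad\text{for all }A\in\mathcal A.$$

*The time is polynomial in the input length, $1/\beta$ and $\mathfrak S(\mu)$.*

*Proof.* List the $J$ nonempty traces. From the traces of the halfspaces, compute the depths and $\mathfrak S=\mathfrak S(\mu)$. For a nonempty trace $A$ put

$$Z_A(y)=\mathbf 1[y\in A]\,\frac{\operatorname{dep}_\mu(y)}{\mu(A)}.$$

Every point of a tail set lies in an admissible halfspace contained in that set, so $0\le Z_A\le1$. If $y$ is drawn with probability $\mu(y)/(\mathfrak S\operatorname{dep}_\mu(y))$, then $Z_A(y)$ has mean $1/\mathfrak S$.

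Let $M=\big\lceil\mathfrak S\beta^{-2}\lceil\log_2 2J\rceil\big\rceil$. Choose $y_1,\dots,y_M\in P$ in turn, with $y_k$ minimizing

$$\Psi_k=\sum_{A}\sum_{\pm}\ \prod_{l\le k}\frac{1\pm\beta Z_A(y_l)}{1\pm\beta/\mathfrak S}.$$

A random choice of $y_k$ would preserve $\Psi$ in expectation, so $\Psi_M\le\Psi_0=2J$.

Fix $A$, and put $Y=\sum_lZ_A(y_l)$ and $\bar Y=M/\mathfrak S$. Since $s-s^2\le\ln(1+s)\le s$ for $|s|\le1/2$, both signs give

$$(\pm\beta-\beta^2)Y\mp\beta\bar Y\le\ln2J\le\beta^2\bar Y.$$

Hence $\frac{1-\beta}{1+\beta}\le Y/\bar Y\le\frac{1+\beta}{1-\beta}$.

Give each $y_l$ the weight $\frac{1+\beta}{1-\beta}\,\mathfrak S\operatorname{dep}_\mu(y_l)/M$. Then $A$ receives total weight $\frac{1+\beta}{1-\beta}\,\mu(A)\,Y/\bar Y$. Round each weight up, by a factor of at most $1+\beta$, to a binary number with $O(\log(1/\beta))$ significant digits. The ratio $\mu'(A)/\mu(A)$ now lies between $1$ and $(1+\beta)^3/(1-\beta)^2\le e^{6\beta}$. All the arithmetic is on rationals of polynomial length. ∎

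**Sensitivity of an approximation.** Lemma 2 will be applied to approximations of $\nu_{t,r}$, so we must show that approximation does not increase $\mathfrak S$ by much. This is the purpose of the sets $U(\Delta)$. The argument is modeled on shallow cuttings [24].

**Lemma 3.** *Let $\nu$ be an integer-valued measure with support $P$ and total mass at most $K^n$. Let $\mu$ be supported in $P$, with $\nu(A)\le\mu(A)\le2\nu(A)$ for all $A\in\mathcal A$. Then $\mathfrak S(\mu)=O(n\,\mathfrak S(\nu)^{D+1})$.*

*Proof.* Write $\mathfrak S=\mathfrak S(\nu)$ and fix $\delta>0$. We first cover the points of $P$ of $\nu$-depth at most $\delta$ by $O(\mathfrak S^{D+1})$ sets of $\mathcal A$, each of $\nu$-measure at most $2\delta$.

Call $\xi$ *generic* if $\langle\xi,\cdot\rangle$ is injective on $P$. The trace on $P$ of any admissible halfspace is realized by a nonempty open set of admissible parameters: lower $b$ slightly, and then move $\xi$ slightly into the interior of $\Gamma$. In particular, the trace is realized with a generic $\xi$.

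Let $P'$ be the set of $y\in P$ such that, for some generic $\xi\in\Gamma$,

$$\nu\{y':\langle\xi,y'\rangle>\langle\xi,y\rangle\}\le2\delta.$$

Such a point has depth at most $\nu(y)+2\delta$. Give it the weight $\bar\nu(y)=\min(\nu(y),2\delta)$. Then

$$\bar\nu(P')\le\sum_{y\in P'}\frac{4\delta\,\nu(y)}{\nu(y)+2\delta}\le4\delta\mathfrak S.$$

Take a cutting with $q=4\mathfrak S$ for the hyperplanes $\{(\xi,b):\langle\xi,y\rangle=b\}$, $y\in P'$, weighted by $\bar\nu$. Keep the interior $\Delta$ of a cell if it contains the parameters of an admissible halfspace $H_0$ with $\nu(H_0)\le\delta$. By the observation on open sets, the kept sets $U(\Delta)$ cover all points of $P$ of depth at most $\delta$.

Fix a kept $\Delta$ and its $H_0$. Let $X\subseteq P'$ consist of the points whose hyperplanes meet $\Delta$. Since $\bar\nu(X)\le\delta$, no weight in $X$ was truncated, and so $\nu(X)\le\delta$. Let $H$ be any admissible halfspace with parameters in $\Delta$. By convexity of $\Delta$,

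$$H\cap P'\subseteq H_0\cup X,$$

and the right side has measure at most $2\delta$.

We claim that $H\cap P\subseteq P'$. If not, realize $H\cap P$ with a generic $\xi$, and let $y$ be the point of $(H\cap P)\setminus P'$ with the largest $\langle\xi,y\rangle$. All points of $P$ above $y$ belong to $H\cap P'$, so they have measure at most $2\delta$. This puts $y$ in $P'$, a contradiction. Therefore $U(\Delta)\cap P\subseteq H_0\cup X$, and the cover has the stated properties.

It follows that the points with $\delta/2<\operatorname{dep}_\nu\le\delta$ have $\mu$-measure $O(\mathfrak S^{D+1}\delta)$. Since $\operatorname{dep}_\mu\ge\operatorname{dep}_\nu$, they contribute $O(\mathfrak S^{D+1})$ to $\mathfrak S(\mu)$. Sum over the $O(n)$ relevant values $\delta=1,2,4,\dots$ ∎

**Approximation algorithm.** Set $\beta=\varepsilon/(12n)$ and $\mu_{0,0}=\nu_{0,0}$. For each state in order of $t$, SELT evaluates the right side of (3) with $\mu$ in place of $\nu$. It then applies Lemma 2 to the result to obtain $\mu_{t,r}$. The output $\tilde p$ is the measure of $A_0$ at the final state, divided by $|\Omega|$.

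**Proposition 4.** *Let $p=\Pr(S(x)\in A_0)$. Then $p\le\tilde p\le(1+\varepsilon)p$, and the running time is polynomial in $L$, $1/\varepsilon$ and $\mathfrak S^*$.*

*Proof.* Since $\mathcal A$ is closed under translation, induction on $t$ gives $\operatorname{supp}\mu_{t,r}\subseteq\operatorname{supp}\nu_{t,r}$ and

$$\nu_{t,r}(A)\le\mu_{t,r}(A)\le e^{6\beta t}\nu_{t,r}(A)\qquad(A\in\mathcal A).$$

The same statements hold for the measure before compression. The accuracy claim follows from $e^{6\beta n}=e^{\varepsilon/2}\le1+\varepsilon$.

Since $1+\varepsilon\le2$, Lemma 3 applies to every measure that is compressed. Supports have at most $K^n$ points, so each call to Lemma 2 uses $M=O(n^2\beta^{-2}(\mathfrak S^*)^{D+1})$ points. The input of each call is formed from at most $K$ earlier outputs.

Stored points are partial values of $S$, so they have polynomial bit length. Stored weights have $O(\log(1/\beta))$ significant digits. They lie in $[1/M,2K^n]$, because all depths are at least 1. Thus each of the polynomially many calls takes polynomial time. ∎

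### A Polynomial Bound on the Total Sensitivity

In this subsection strata need not be intervals, and scores may be real.

Cut the sequence $1,\dots,n$ after every $j$ with $\omega_j>0$, and call the resulting intervals *blocks*. A stratum is *active* if it has at least two labels and meets at least two blocks. The *rank* of the design is

$$\Phi=\sum_{\sigma\text{ active}}(|G_\sigma|-1).$$

For $u\in\mathbb R^d$ and vectors $\lambda_{\sigma g}\in\mathbb R^K$, $g\in G_\sigma$, put

$$\Lambda_j(x)=\sum_{i\le j}\lambda_{\sigma(i),x_i},\qquad Q(x)=\sum_j\omega_j\|\Lambda_j(x)\|^2,\qquad F_{u,\lambda}(x)=\sum_i\langle u,a_{i,x_i}\rangle+Q(x).$$

Call $\lambda$ *centered* if $\lambda_{\sigma g}=0$ whenever $\sigma$ is inactive or $g=\min G_\sigma$. A centered $\lambda$ consists of $\Phi$ free vectors. Define

$$\operatorname{dep}(x)=\min_{u,\ \lambda\text{ centered}}\big|\{\hat x\in\Omega:F_{u,\lambda}(\hat x)\ge F_{u,\lambda}(x)\}\big|.$$

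Let $m=\max(n,\rho,8)$. Rescaling $\omega$ does not change this family of functions, so we assume that every nonzero $\omega_j$ lies in $[1/m,1]$.

**Lemma 5.** *Suppose that each $\lambda_{\sigma g}$ is a fixed linear combination of $k$ freely varying vectors in $\mathbb R^K$. Then there are scores $a'_{ig}\in\mathbb R^{d+k^2}$ such that every resulting $F_{u,\lambda}$ differs by a constant on $\Omega$ from some $F_{u',\lambda'}$ with scores $a'$ and centered $\lambda'$.*

*Proof.* Set $\lambda'_{\sigma g}=\lambda_{\sigma g}-\lambda_{\sigma,\min G_\sigma}$ for active $\sigma$, and $\lambda'_{\sigma g}=0$ otherwise.

If $\omega_j>0$, an inactive stratum either has one label or lies wholly inside or outside $[j]$. Hence $b_j=\Lambda_j(x)-\Lambda'_j(x)$ does not depend on $x$, and it is a fixed linear combination of the free vectors. Therefore

$$Q(x)=Q'(x)+2\sum_i\Big\langle\sum_{j\ge i}\omega_jb_j,\ \lambda'_{\sigma(i),x_i}\Big\rangle+\text{constant}.$$

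For each $i$ and each value of $x_i$, the inner product is a fixed linear form in the Gram matrix of the free vectors. Append that matrix to $u$, and append the coefficients of the form to the scores. ∎

The next lemma is the usual duality description of optimal partitions (compare [25]), made uniform in $u$.

**Lemma 6.** *The space $\mathbb R^d$ can be partitioned into $m^{O(1)}$ cones. Each cone has a labeling $x^*\in\Omega$ and linear forms $c_{ig}(u)$, $g\in G_{\sigma(i)}$, with the following properties on that cone.*

1. *Each $c_{ig}$ is everywhere positive or everywhere zero, and $c_{i,x_i^*}=0$.*
2. *The sum $\sum_i\langle u,a_{i,x_i}\rangle+\sum_ic_{i,x_i}(u)$ does not depend on $x\in\Omega$.*

*Proof.* Fix $u$ and a stratum $\sigma$. Duality for the transportation problem gives a labeling $x^*$ of $\sigma$ with the prescribed counts, and numbers $\pi_g$, such that each $x_i^*$ maximizes $\langle u,a_{ig}\rangle-\pi_g$ over $g\in G_\sigma$.

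Join labels $g$ and $h$ if some patient with $x_i^*=g$ also has $h$ as a maximizer. If this graph is disconnected, lower $\pi$ uniformly on one component until a new edge appears. This preserves the maximizing property and all existing edges. So we may assume that the graph is connected.

A spanning tree then determines $\pi$, up to an additive constant, through equations $\pi_g-\pi_h=\langle u,a_{ig}-a_{ih}\rangle$. Thus $\pi$ can be taken from a list of $m^{O(1)}$ linear functions of $u$.

Partition $\mathbb R^d$ by the signs of all the forms $\langle u,a_{ig}-a_{ih}\rangle-\pi_g(u)+\pi_h(u)$, over all strata and all listed functions. This gives $m^{O(1)}$ cones. A choice of $x^*$ and $\pi(\cdot)$ that works at one point of a cone works throughout it. Set

$$c_{ig}(u)=\langle u,a_{i,x_i^*}-a_{ig}\rangle-\pi_{x_i^*}(u)+\pi_g(u).$$

Property 1 holds by construction. Property 2 holds because the label counts are fixed. ∎

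**Proposition 7.** *We have $\sum_{x\in\Omega}1/\operatorname{dep}(x)\le m^{O(1)}$, with an exponent that depends only on $K$, $d$ and $\Phi$.*

*Proof.* We use induction on $\Phi$, for all $d$ at once. Put

$$\gamma_k=m^{-3-4k},\qquad\zeta=\gamma_{\Phi^2+1}^2,\qquad\eta=2m\zeta.$$

For each $x$, choose $(u,\lambda)$ attaining $\operatorname{dep}(x)$. Using the cone that contains $u$, write $c_{ig}=c_{ig}(u)$ and $C(\hat x)=\sum_ic_{i,\hat x_i}\ge0$. Up to a constant, the chosen function is $F=Q-C$. Primes will denote the corresponding objects for a second labeling $x'$.

*Step 1: normalization.* Consider first the labelings with $C(x)=0$ and $\lambda=0$. If two of them, $x$ and $x'$, have the same cone, then $F(x')=0=F(x)$ by property 1 of Lemma 6. So these labelings contribute at most 1 per cone, and we set them aside.

For every other $x$, replace $(u,\lambda)$ by $(s^2u,s\lambda)$ with $s>0$ chosen so that

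$$\max\big(C(x),\ m^6|\lambda|^2\big)=1,\qquad\text{where }|\lambda|=\max_{\sigma,g}\|\lambda_{\sigma g}\|.$$

Then $\|\Lambda_j\|\le nm^{-3}$ and $0\le Q\le m^{-3}$ throughout $\Omega$, and $|F(x)|\le1$.

The *sketch* of $x$ consists of:

- its cone;
- all the integers $\lfloor\min(c_{ig},3)/\zeta\rfloor$;
- the coordinates of $\lambda$, rounded down to multiples of $\zeta/K$;
- the integer $\lfloor F(x)/\zeta\rfloor$.

Given the cone, the second item is determined by the position of $u\in\mathbb R^d$ relative to $m^{O(1)}$ hyperplanes. So there are $m^{O(1)}$ sketches.

If $x$ and $x'$ have the same sketch, then

$$\|\lambda_{\sigma g}-\lambda'_{\sigma g}\|\le\zeta,\qquad |c_{ig}-c'_{ig}|\le\zeta\ \text{ whenever }\min(c_{ig},c'_{ig})\le2.\tag{4}$$

Consequently $|Q-Q'|\le n\cdot2nm^{-3}\cdot n\zeta\le2\zeta$ throughout $\Omega$.

*Step 2: improvable labelings.* Call $x$ *improvable* if some $\hat x\in\Omega$ differs from $x$ in at most $K$ positions and has $F(\hat x)\ge F(x)+\eta$. Otherwise call $x$ *stable*.

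Let $X$ be the set of improvable labelings with a given sketch. Take $x,x'\in X$, and let $\hat x$ be an improvement of $x'$. Then $C'(\hat x)=Q'(\hat x)-F'(\hat x)\le2$, so (4) applies to every term of $C'(\hat x)$. Hence

$$F(\hat x)\ge F'(\hat x)-(n+2)\zeta\ge F'(x')+\eta-(n+2)\zeta\ge F(x)+\eta-(n+3)\zeta\ge F(x).$$

Any one $\hat x$ arises from at most $(nK)^K$ labelings $x'$. Thus $\operatorname{dep}(x)\ge|X|/(nK)^K$ for every $x\in X$, and $X$ contributes at most $(nK)^K$.

Next we show that $C(x)=1$ implies that $x$ is improvable. In each stratum, draw an arc from $x_i$ to $x_i^*$ for every patient at which these labels differ. Each label has equal in-degree and out-degree. So the arcs split into simple cycles, at most $n$ in total, each of length at most $K$.

One cycle accounts for at least $1/n$ of $C(x)$. Resetting its patients to their labels in $x^*$ preserves the counts, and it increases $F$ by at least $1/n-m^{-3}\ge\eta$.

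Every stable labeling therefore has $|\lambda|=m^{-3}=\gamma_0$. If $\Phi=0$ there are none, which proves the base case.

*Step 3: stable labelings obey threshold rules with a margin.* Let $x$ be stable. Within the active strata there are at most $\Phi^2$ distances $\|\lambda_{\sigma g}-\lambda_{\sigma h}\|$ with $g<h$. So for some $0\le k\le\Phi^2$, none of them lies in $[\gamma_{k+1},\gamma_k)$. Put $\gamma=\gamma_k$, and note that $\zeta\le\gamma^2m^{-8}$.

Any such distance below $\gamma$ is below $\gamma m^{-4}$. Being at distance less than $\gamma$ is therefore an equivalence relation on each $G_\sigma$, and we call its classes *clusters*. Since $\lambda$ is centered and $|\lambda|=\gamma_0\ge\gamma$, some active stratum has at least two clusters.

Fix an active $\sigma$ and an ordered pair $(g,h)$ of labels in different clusters. Let $v=\lambda_{\sigma h}-\lambda_{\sigma g}$, so that $\gamma\le\|v\|\le2m^{-3}$. For $i\in\sigma$ define

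$$\psi_i=c_{ih}-c_{ig}+2\sum_{j<i}\omega_j\langle\Lambda_j(x),v\rangle.$$

The last term has absolute value at most $4m^{-4}$, and it involves only the labels of patients before $i$.

Suppose that $i,i'\in\sigma$ have $x_i=g$ and $x_{i'}=h$. Exchanging their labels adds $(\mathbf 1[j<i']-\mathbf 1[j<i])\,v$ to $\Lambda_j$. It therefore changes $F$ by exactly

$$\psi_{i'}-\psi_i+\|v\|^2\sum_{\min(i,i')\le j<\max(i,i')}\omega_j.$$

By stability, this is less than $\eta$, and $\eta\le\|v\|^2/(2m)$. If $i$ and $i'$ lie in different blocks, the sum of the $\omega_j$ is at least $1/m$, and so

$$\psi_{i'}\le\psi_i-\frac{\|v\|^2}{2m}.\tag{5}$$

Let the *pivot* $i_0$ minimize $\psi_i$ among the patients of $\sigma$ with label $g$, and put $\theta=\min(\psi_{i_0},2)$. Since $c_{i_0g}\le C(x)\le1$, we have $\theta\in[-2,2]$. For $i\in\sigma$,

$$\begin{aligned}x_i=g\ &\Longrightarrow\ \psi_i\ge\theta,\\ x_i=h\text{ and }i\text{ is outside the block of }i_0\ &\Longrightarrow\ \psi_i\le\theta-\frac{\|v\|^2}{2m}.\end{aligned}\tag{6}$$

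If $\theta=\psi_{i_0}$, the second line follows from (5). If $\theta=2$, it follows from $\psi_i\le c_{ih}+4m^{-4}\le1+4m^{-4}$.

*Step 4: reconstruction.* There are at most $2\Phi^2$ triples $(\sigma,g,h)$ as in Step 3. Call a block *special* if it contains the pivot of one of them. The *record* of a stable labeling consists of:

- its sketch, the index $k$, and the clusters;
- the pivot and the integer $\lfloor\theta/\zeta\rfloor$ of each triple;
- the label counts on the intersection of each active stratum with each special block.

There are $m^{O(1)}$ records.

We claim that if $x$ and $x'$ have the same record, then $x_i$ and $x'_i$ lie in the same cluster, for every patient $i$ in an active stratum and outside the special blocks.

Suppose not, and let $i$ be the first patient for which this fails. Put $h=x_i$ and $g=x'_i$, and use the notation of Step 3 for the triple $(\sigma(i),g,h)$.

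If $j<i$ and $\omega_j>0$, then $[j]$ is a union of blocks. In every active stratum, $x$ and $x'$ assign equally many patients of $[j]$ to each cluster. On special blocks this holds by the record, and elsewhere by the choice of $i$. Pairing terms within clusters and using (4), we get

$$\|\Lambda_j(x)-\Lambda'_j(x')\|\le n(\gamma m^{-4}+\zeta).$$

Also $\|v-v'\|\le2\zeta$. Since $c_{ih}\le C(x)\le1$ and $c'_{ig}\le C'(x')\le1$, the bound (4) applies to both costs in $\psi_i$. Therefore

$$|\psi_i-\psi'_i|\le2\zeta+2n\Big(n(\gamma m^{-4}+\zeta)\|v\|+2nm^{-3}\zeta\Big)\le3\zeta+\frac{2\|v\|^2}{m^2}.$$

On the other hand, applying (6) to $x'$ and to $x$ gives

$$\psi'_i\ge\theta'\ge\theta-\zeta\ge\psi_i+\frac{\|v\|^2}{2m}-\zeta.$$

Together these give $\|v\|^2/(2m)\le4\zeta+2\|v\|^2/m^2\le3\|v\|^2/m^2$. This is impossible for $m\ge8$, and the claim follows.

*Step 5: induction.* Fix a record. Split each active stratum into its intersections with the special blocks and, outside those blocks, one part for each cluster. Discard empty parts, and leave inactive strata unchanged.

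By Step 4, all stable labelings with this record give the same parts. They also have the same label counts on each part. On a special block the counts are recorded. All remaining occurrences of a label lie in the part belonging to its cluster. So these labelings all belong to one refined design, with labeling set $\Omega'\subseteq\Omega$.

Parts inside a block are inactive. The other parts of an active stratum $\sigma$ contribute to the new rank at most $|G_\sigma|$ minus the number of clusters of $\sigma$. Some active stratum has at least two clusters, so the new rank is at most $\Phi-1$.

Restricting the count in the definition of depth to $\Omega'$ can only lower it, and so can enlarging the family of functions. Apply Lemma 5 to the refined design, with $\Phi$ free vectors. It shows that, for $x\in\Omega'$, $\operatorname{dep}(x)$ is at least the depth of $x$ in the refined design, for fixed scores of dimension $d+\Phi^2$.

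By induction, the record contributes $m^{O(1)}$. Summing over all records, and adding the contributions of Steps 1 and 2, completes the proof. ∎

**Corollary 8.** *If the design has at most $s$ active strata, then $\mathfrak S^*\le(2n\rho)^{O(1)}$, with an exponent that depends only on $K$, $d$ and $s$.*

*Proof.* The prefixes that reach a state $(t,r)$ form a design on $[t]$ of rank at most $s(K-1)$. So it suffices to bound the total sensitivity of the counting measure $\nu$ of $S$ over a whole design.

Given $\xi=(u,M)\in\Gamma$, write $M$ as the Gram matrix of vectors $\lambda_1,\dots,\lambda_K\in\mathbb R^K$. Then $\langle\xi,S(x)\rangle=F_{u,\lambda}(x)$ with $\lambda_{\sigma g}=\lambda_g$. By Lemma 5, $\operatorname{dep}_\nu(S(x))\ge\operatorname{dep}(x)$ for suitable scores of dimension $d+K^2$. Since $\mathfrak S(\nu)=\sum_x1/\operatorname{dep}_\nu(S(x))$, Proposition 7 gives the bound. ∎

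### Arbitrary Strata and Weights

A weaker bound holds with no assumption on the number of strata or on $\rho$. Its proof combines the sparsified convolutions of [9] with the halving argument that Gusfield [26] used for parametric shortest paths.

**Proposition 9.** *Every instance of the Tail Counting Problem has $\mathfrak S^*\le n^{O(\log n)}$.*

*Proof.* As before, it suffices to treat the final measure $\nu$, and we may assume $n\ge2$. Split $[n]$ along a balanced binary tree. For each node and each pair of states at the ends of its interval, consider the measure that counts paths between those states by their increment of $S$. At an internal node this measure is a sum, over middle states, of convolutions of measures at the two children.

Fix $\xi\in E$, and approximate these measures by weighted lists, starting with exact lists at the leaves. At an internal node:

1. Form the sum of convolutions of the children's lists.
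2. Sort it by decreasing $\langle\xi,\cdot\rangle$, breaking ties by a fixed rule.
3. Round each cumulative weight up to a nonnegative integer power of $1+1/(2n)$.
4. Delete the entries whose weight has become zero.

On halfspaces with normal $\xi$, approximation factors multiply under convolution. Such a halfspace has weight either zero or at least 1, so each rounding costs a factor of at most $1+1/(2n)$. Hence every list has $O(n^2)$ entries, and the root list $\mu$ satisfies $\nu(H)\le\mu(H)\le2\nu(H)$ for every open or closed halfspace $H$ with inward normal $\xi$.

Given the lists at lower levels, the lists at the next level depend only on the signs of $n^{O(1)}$ linear forms in $\xi$. So $E$ splits into $n^{O(\log n)}$ cells, each defined by $n^{O(1)}$ linear sign conditions. On each cell the root list is constant, and so is its ordering, including ties.

For $y\in\operatorname{supp}\nu$, choose $\xi_y$ attaining its depth. Let $y_0$ be the first entry of the root list for $\xi_y$ with $\langle\xi_y,y-y_0\rangle>0$. If there is no such entry, then $\operatorname{dep}_\nu(y)\ge\nu(E)/2$, and these points contribute at most 2 in total.

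Group the other points by the cell of $\xi_y$ and by $y_0$. Within a group, let $\delta$ be the weight of the list entries strictly above $y_0$. Every point of the group has depth at least $\delta/2$. Moreover,

$$\nu\{y':\langle\xi,y'-y_0\rangle>0\}\le\delta$$

for all $\xi$ in the cell. This extends to the closure of the cell, because strict inequalities persist under small perturbations.

The closure is a cone in fixed dimension with $n^{O(1)}$ defining inequalities, so it has $n^{O(1)}$ generators. Each $y$ in the group satisfies $\langle\xi,y-y_0\rangle>0$ for at least one generator $\xi$. Thus the group has measure at most $n^{O(1)}\delta$ and contributes $n^{O(1)}$. Summing over the groups proves the bound. ∎

### FPTAS Running Time

We can now state and prove the main result.

**Theorem 1.** *Fix $K\ge2$, and let $T$ be $T_h$ or $T_p$. Given the survival data, the group sizes, rational weights, and rationals $z$ and $\varepsilon\in(0,1]$, SELT deterministically computes $\tilde p$ with*

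$$\Pr(T\ge z)\le\tilde p\le(1+\varepsilon)\Pr(T\ge z).$$

*Its running time in bit operations is:*

1. *$\mathrm{poly}(L,W,1/\varepsilon)$ for $T_h$ with a fixed number of strata;*
2. *$\mathrm{poly}(L,1/\varepsilon)$ for $T_p$ with arbitrary strata and weights;*
3. *$n^{O(\log n)}\mathrm{poly}(L,1/\varepsilon)$ for $T_h$ with arbitrary strata and weights.*

*In particular, SELT is an FPTAS for the permutational $p$-value of the studentized $K$-sample log-rank test.*

*Proof.* Lemma 1 reduces the problem to tail counting. Proposition 4 gives the accuracy guarantee and a running time polynomial in $L$, $1/\varepsilon$ and $\mathfrak S^*$.

For the first bound, apply Corollary 8 with $\rho\le n^2W^2$. For the second, $\omega=0$, so there is a single block and no stratum is active, and Corollary 8 applies with $s=0$. For the third, apply Proposition 9. ∎

## Hardness for an Unbounded Number of Groups

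**Theorem 2.** *If $K$ is part of the input, it is NP-hard to decide whether $\Pr(T\ge z)>0$. This holds for both $T_p$ and $T_h$, even with one stratum, unit weights and no censoring. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates $\Pr(T\ge z)$ within any factor.*

*Proof.* Let $n_1,\dots,n_K$ be positive integers, written in unary, with sum $qb$ and $q\ge2$. Deciding whether they can be split into $q$ sets of sum $b$ is NP-hard, since this includes 3-Partition [27].

Use these integers as the group sizes, and let $b$ patients die at each of $q$ times. The patients who die at the $k$th time form *class* $k$. Their score is

$$\alpha^{(k)}=1-\sum_{l\le k}\frac1{q-l+1},$$

which is strictly decreasing in $k$. The required split exists exactly when some labeling places every group inside a single class.

For the first statistic we have

$$T_p=\frac{n-1}{\sum_i\alpha_i^2}\sum_g\frac{V_g^2}{n_g}\le n-1$$

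by the Cauchy–Schwarz inequality. Equality holds exactly when the scores are constant on each group. So we take $z=n-1$.

For the second statistic, (1) and (2) show that $T_h(x)$ is the maximum of

$$\mathcal G(f)=2\sum_i\alpha_if_i-\sum_\tau\kappa_\tau\sum_{i<i'\text{ at risk at }\tau}(f_i-f_{i'})^2$$

over the vectors $f\in\mathbb R^n$ that are constant on each group. The first risk set contains every patient and $\sum_i\alpha_i=0$. Hence $\mathcal G$ has a maximizer over $\mathbb R^n$, unique up to an additive constant. By symmetry it takes a single value $f^{(k)}$ on class $k$.

Let $\bar f^{(l)}$ be the mean of $f^{(l)},\dots,f^{(q)}$, and set $\kappa_q=0$. The stationarity conditions are

$$\alpha^{(k)}=\sum_{l\le k}\kappa_lR_l\big(f^{(k)}-\bar f^{(l)}\big).$$

Subtracting consecutive conditions gives

$$\Big(\sum_{l\le k}\kappa_lR_l\Big)\big(f^{(k)}-f^{(k+1)}\big)=\frac1{q-k}+\kappa_{k+1}R_{k+1}\big(f^{(k+1)}-\bar f^{(k+1)}\big).$$

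Downward induction on $k$ now yields $f^{(1)}>\dots>f^{(q)}$.

Take $z=\max\mathcal G$, a rational number computable by linear algebra. Then $T_h(x)\ge z$ exactly when every group lies inside a single class. ∎
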